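# Gaussian Embeddings of Anisotropic Worlds: Global Identifiability Thresholds for LeJEPA

Claude

*Autonomous unpublished manuscript*

**Abstract.** LeJEPA aligns two views while constraining the embedding to be standard Gaussian. Suppose the latent variables are Gaussian, with view correlations $\rho_1\ge\dots\ge\rho_n$. The known global guarantee of linear recovery requires $\rho_n>\rho_1^2$, exactly as for whitening, although linear encoders are locally stable in a larger window. We show that neither condition gives the global threshold in general. In every dimension, recovery holds when $\rho_n>2\rho_1^2-\rho_1$, with or without a linear predictor. For $\rho_1$ up to an absolute constant $\rho_0>1/2$, the exact threshold is the local one, $\rho_1(2\rho_1-1)_+/(2-\rho_1)$. For $\rho_1>(11-\sqrt{57})/4$, recovery fails at points strictly inside the local window. For closely spaced views, the largest tolerated ratio of latent time scales lies strictly between 3 and 4, compared with 2 for whitening.

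## 1 INTRODUCTION

Self-supervised encoders are often trained to vary little between related views, subject to a constraint that prevents collapse. Slow feature analysis uses whitening for this purpose (Wiskott and Sejnowski, 2002). LeJEPA prescribes the entire law of the embedding, which must be standard Gaussian (Balestriero and LeCun, 2025). Klindt et al. (2026) proved that its optimal encoders recover Gaussian latent variables up to an orthogonal map, provided that all of them change at the same rate.

Rates are rarely equal, and Klindt et al. identify anisotropy as one cause of poor recovery on control trajectories. Under whitening the mechanism is well understood. The harmonic $z_1^2-1$ of the slowest variable has view correlation $\rho_1^2$, so it displaces the fastest variable once $\rho_n<\rho_1^2$. This happens as soon as two time scales differ by a factor greater than 2.

The harmonic is not Gaussian, so LeJEPA cannot simply output it. One would therefore expect the stronger constraint to tolerate more anisotropy. The available global guarantees cannot show this, because they use only the covariance of the embedding. Perturbative analysis gives a larger window of local stability (arXiv:2612.24874), but says nothing about encoders far from linear. Two questions remain. Does the Gaussian constraint enlarge the region of *global* identifiability? If so, does that region fill the local window?

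### 1.1 Contributions

We answer both questions for arbitrary measurable encoders.

(a) **A global advantage over whitening.** Optimal encoders are linear whenever $\rho_n>2\rho_1^2-\rho_1$. This covers time-scale ratios up to 3 at every lag between views. The guarantee has a dimension-free error bound, and extends to linear predictors and lower-dimensional embeddings.

(b) **An exact threshold.** There is an absolute constant $\rho_0>1/2$ such that, for $\rho_1\le\rho_0$ and in every dimension, linear encoders are globally optimal exactly when they are locally stable.

(c) **Failure of the local criterion.** For $\rho_1>(11-\sqrt{57})/4\approx0.863$, local stability no longer implies global optimality, even with two latent variables.

For $\rho_1>\rho_0$ we bound the threshold on both sides, but do not determine it.

### 1.2 Related work

The competition between harmonics and independent sources under whitening is classical (Goldberg et al., 2008; Sprekeler et al., 2014). We use the model and Hermite expansion of Klindt et al. (2026). Nicollier et al. (2026) extend their result to other latent geometries, where the coordinates span the first non-constant eigenspace. In the range of interest here, the coordinates are not the leading eigenfunctions.

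The closest work is arXiv:2612.24874, which studies an objective with an anisotropic predictor. It observes that the Gaussian constraint inherits the global condition $\rho_n>\rho_1^2$. It also finds a larger local window, limited by measure-preserving deformations that turn the fast coordinate towards a harmonic. It then removes the restriction by imposing joint Gaussianity of the two views. We keep the marginal constraint. Proposition 1 is the counterpart of that local analysis without a predictor.

One of our tools, Proposition 2, is a vector-valued Gaussian isoperimetric inequality. Its proof uses the heat-flow method of Bakry and Ledoux (1996) and the simplicial model of Milman and Neeman (2022). Lu et al. (2026) combine these for partitions with equal interface weights, and arXiv:2612.50625 treats more general costs. We claim no priority for this tool. We include a proof based on the $L^2$ method of Hörmander (1965).

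## 2 METHODOLOGY

### 2.1 Latent model and objective

Let $\gamma_n$ be the standard Gaussian law on $\mathbb R^n$; we also write $\gamma$ for its density. The latent states of two views are $Z\sim\gamma_n$ and
$$Z_i'=\rho_iZ_i+\sqrt{1-\rho_i^2}\,\xi_i,\qquad 1>\rho_1\ge\dots\ge\rho_n>0,$$
where $\xi\sim\gamma_n$ is independent of $Z$. For an Ornstein–Uhlenbeck process observed at lag $t$, we have $\rho_i=e^{-\lambda_it}$, and $\lambda_n/\lambda_1$ is the ratio of time scales.

Observations are an injective measurable function of the latent state, so an encoder can be regarded as a function of $Z$. For $m\le n$, let $\mathcal G_{n,m}$ contain all measurable $f:\mathbb R^n\to\mathbb R^m$ with $f(Z)\sim\gamma_m$. The population problem is
$$\min_{f\in\mathcal G_{n,m}}\ \mathcal L(f):=\mathbb E|f(Z')-f(Z)|^2 .$$
Unless stated otherwise, $m=n$. We say that *recovery holds* if the minimisers are exactly the orthogonal maps, up to null sets.

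Expand $f=\sum_\alpha f_\alpha H_\alpha$ in orthonormal Hermite polynomials. Put $W_\alpha=|f_\alpha|^2$ and $\boldsymbol\rho^\alpha=\prod_i\rho_i^{\alpha_i}$. Then $W_0=0$ and $\sum_\alpha W_\alpha=m$. Mehler's formula gives
$$\mathcal L(f)=2m-2\mathcal A(f),\qquad \mathcal A(f)=\sum_\alpha\boldsymbol\rho^\alpha W_\alpha .$$
Every orthogonal map has $\mathcal A=\sum_i\rho_i$.

### 2.2 The local window

For $m=n$, each coordinate of $f$ has unit variance. Therefore
$$\mathcal A(f)-\sum_i\rho_i=\mathcal Q(f-\mathrm{id}),\qquad \mathcal Q(v):=\sum_{i,\alpha}(\boldsymbol\rho^\alpha-\rho_i)\,v_{i,\alpha}^2 .\tag{1}$$
The velocity $v$ of a $\gamma_n$-preserving deformation satisfies $\operatorname{div}(\gamma v)=0$. We call linear encoders *locally stable* if $\mathcal Q(v)\le0$ for all such $v\in L^2(\gamma_n)$. Define
$$\tau(\rho)=\rho(2\rho-1)_+,\qquad r_{\rm loc}(\rho)=\frac{\tau(\rho)}{2-\rho}.$$
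These satisfy $r_{\rm loc}(\rho)\le\tau(\rho)<\rho^3<\rho^2$.

**Proposition 1.** *Linear encoders are locally stable if and only if $\rho_n\ge r_{\rm loc}(\rho_1)$.*

## 3 THEORETICAL GUARANTEES

Theorems 1 and 2 are proved in Appendices A and B. Appendix C proves Proposition 1, Theorem 3 and Corollary 1.

### 3.1 An explicit global guarantee

Let $\operatorname{dist}^2(f)$ be the minimum of $\mathbb E|f(Z)-OZ|^2$ over $m\times n$ matrices $O$ with orthonormal rows.

**Theorem 1.** *Let $m\le n$ and $\rho_m>\tau(\rho_1)$. Set*
$$\Delta=\min\{\rho_m(1-\rho_1),\ (\rho_m-\tau(\rho_1))/2\}.$$
*Every $f\in\mathcal G_{n,m}$ satisfies*
$$\mathcal L(f)\ge2\sum_{i\le m}(1-\rho_i)+\Delta\operatorname{dist}^2(f).$$
*For every predictor matrix $\Psi$, it also satisfies*
$$\mathbb E|f(Z')-\Psi f(Z)|^2\ge\sum_{i\le m}(1-\rho_i^2)+\tfrac12\rho_m\Delta\operatorname{dist}^2(f).$$
*Both bounds are attained by $f(z)=(z_1,\dots,z_m)$, with $\Psi=\operatorname{diag}(\rho_1,\dots,\rho_m)$.*

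The proof uses the following consequence of Gaussianity, which whitening does not provide.

**Proposition 2.** *For every $f\in\mathcal G_{n,m}$ there is a measurable $U:\mathbb R^n\to\mathbb R^{m\times n}$, with operator norm at most 1 almost everywhere, such that*
$$\mathbb E\langle f,h\rangle=\mathbb E\langle U,\nabla h\rangle\quad\text{for every polynomial map }h:\mathbb R^n\to\mathbb R^m.\tag{2}$$

Each latent variable corresponds to one column of $U$, and so has a bounded budget. An encoder can acquire harmonics of that variable only by giving up part of its linear component.

### 3.2 The exact threshold at moderate correlations

**Theorem 2.** *There is an absolute constant $c\in(0,1/20]$ with the following property. Put*
$$\bar r(\rho)=\max\{r_{\rm loc}(\rho),\ \tau(\rho)-c(1-\rho)\}.$$
*In every dimension, orthogonal maps are optimal if $\rho_n\ge\bar r(\rho_1)$, and recovery holds if the inequality is strict. They are not optimal if $\rho_n<r_{\rm loc}(\rho_1)$.*

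*In particular, let $\rho_0>1/2$ solve $r_{\rm loc}(\rho_0)=c$. If $\rho_1\le\rho_0$, orthogonal maps are optimal if and only if*
$$\rho_n\ge\frac{\rho_1(2\rho_1-1)_+}{2-\rho_1}.$$

The argument proceeds in three stages. Convexity first reduces the problem to slow variables $x$ and fast variables $w$, with one correlation for each group. Proposition 2 then prices the quadratic harmonics of $x$. The main step is Lemma 3, which identifies a second cost. An encoder that uses its budget efficiently and places weight $2a$ on these harmonics must place weight about $a$ or more on other non-linear terms. This ratio is sharp, and it holds far from linear encoders as well as near them.

### 3.3 Failure inside the local window

**Theorem 3.** *Let $n\ge2$ and $\rho_1>(11-\sqrt{57})/4$. There is $r_1>r_{\rm loc}(\rho_1)$, depending only on $\rho_1$, such that whenever $\rho_n<r_1$, some smooth $\gamma_n$-preserving diffeomorphism has strictly smaller loss than every orthogonal map.*

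We follow the critical deformation to fourth order and couple it to a second deformation that bends the fast coordinate lines. The fourth-order gain becomes positive at the stated value of $\rho_1$. Since $\mathcal L$ is continuous in $L^2$, sufficiently near-optimal encoders then stay a positive distance from all orthogonal maps.

**Corollary 1 (Time scales).** *Let $\rho_i=e^{-\lambda_it}$. There are absolute constants $3<R_-\le R_+<4$ such that:*

*(a) if $\lambda_n/\lambda_1\le3$, recovery holds for every $t>0$;*

*(b) if $\lambda_n/\lambda_1<R_-$, recovery holds for all sufficiently small $t$;*

*(c) if $\lambda_n/\lambda_1>R_+$, recovery fails for all sufficiently small $t$.*

## 4 DISCUSSION

Prescribing the law of an embedding gives strictly stronger identifiability than prescribing its covariance. At $\rho_1=0.6$, for example, whitening needs $\rho_n>0.36$, whereas Theorem 1 needs $\rho_n>0.12$. No lower bound on $\rho_n>0$ is needed precisely when $\rho_1\le1/2$. Increasing the lag therefore always restores population identifiability under the Gaussian constraint. Under whitening it has no such effect, because the condition $\lambda_n<2\lambda_1$ does not involve the lag.

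The constant $c$ produced by our proof is small, and we have not optimised it. We do not know the largest correlation up to which the local criterion is exact, or the exact critical ratio in Corollary 1. All results concern the population problem with an exact Gaussian constraint.

## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 123, 259–281.

Balestriero, R. and LeCun, Y. (2025). LeJEPA: provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544.

Goldberg, Y., Zakai, A., Kushnir, D. and Ritov, Y. (2008). Manifold learning: the price of normalization. *J. Mach. Learn. Res.*, 9, 1909–1939.

Hörmander, L. (1965). $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Math.*, 113, 89–152.

Klindt, D., LeCun, Y. and Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.

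Lu, C., Wang, G., Wang, G., Xia, C. and Zhang, X. (2026). Lévy–Gromov isoperimetric inequalities for clusters. arXiv:2612.38858.

Milman, E. and Neeman, J. (2022). The Gaussian double-bubble and multi-bubble conjectures. *Ann. of Math.*, 195, 89–206.

Nicollier, L., Meinhardt-Llopis, E., Pic, M., Musé, P. and Facciolo, G. (2026). Beyond Gaussian worlds: latent geometry matters for JEPAs. arXiv:2609.21656.

*Resolving rotational ambiguity in JEPA world models with anisotropic predictors.* arXiv:2612.24874.

Sprekeler, H., Zito, T. and Wiskott, L. (2014). An extension of slow feature analysis for nonlinear blind source separation. *J. Mach. Learn. Res.*, 15, 921–947.

*Synthetic geometry of measure-valued maps.* arXiv:2612.50625.

Wiskott, L. and Sejnowski, T. (2002). Slow feature analysis: unsupervised learning of invariances. *Neural Comput.*, 14, 715–770.

## Appendix A: The explicit guarantee

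Throughout the appendices, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|X\|^2=\mathbb E|X|^2$. The Gaussian adjoint of $\partial_j$ is $\partial_j^*=z_j-\partial_j$. It satisfies $\partial_i\partial_j^*=\partial_j^*\partial_i+\mathbf 1\{i=j\}$.

### A.1 An $L^2$ estimate

**Lemma 1.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be smooth, with $S=\nabla^2\varphi$ bounded and uniformly positive definite. Let $u$ be a smooth, compactly supported vector field with $\operatorname{div}(\gamma u)=0$. For every constant symmetric matrix $\Lambda$, with $z\sim\gamma_d$,*
$$2\,\mathbb E\langle\Lambda z,Su\rangle-\mathbb E\langle u,Su\rangle\le\mathbb E\operatorname{tr}(\Lambda S\Lambda)=\mathbb E\langle\nabla\varphi,\Lambda^2z\rangle .$$

*Proof.* For an antisymmetric matrix field $\Omega$, write $(\partial^*\Omega)_i=\sum_j\partial_j^*\Omega_{ij}$. Each Hermite component $u^{(k)}$ of degree $k$ satisfies $\sum_j\partial_j^*u_j^{(k)}=0$. Hence
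$$\Omega_{ij}=\sum_k\frac{\partial_ju_i^{(k)}-\partial_iu_j^{(k)}}{k+1}$$
is an $L^2$ solution of $\partial^*\Omega=u$. Among all antisymmetric $L^2$ solutions, choose the one minimising $\mathbb E\operatorname{tr}(\Omega^\top S\Omega)$.

We may add $\sum_l\partial_l^*\Theta_{ijl}$ to $\Omega_{ij}$, for any smooth, compactly supported and totally antisymmetric $\Theta$. Minimality therefore makes the total antisymmetrisation of $\partial_l(S\Omega)_{ij}$ vanish. Derivatives of $S$ drop out of this condition because $\nabla^3\varphi$ is symmetric.

Together with $\partial^*\Omega=u$, this is a first-order system with injective symbol. Indeed, suppose that $\xi\ne0$, $\Omega\xi=0$ and $\xi\wedge(S\Omega+\Omega S)=0$. Then $S\Omega+\Omega S=\xi\wedge y$ for some $y$, and pairing with $\Omega$ gives $\Omega=0$. By elliptic regularity, the minimiser is smooth.

At a given point, choose coordinates in which $S=\operatorname{diag}(\sigma_i)$. For distinct $i,j,l$, put $a=\partial_i\Omega_{jl}$, $b=\partial_j\Omega_{li}$ and $e=\partial_l\Omega_{ij}$. The minimality condition reads
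$$g_{ijl}:=(\sigma_j+\sigma_l)a+(\sigma_l+\sigma_i)b+(\sigma_i+\sigma_j)e=0 .$$

For any smooth, compactly supported antisymmetric field, two integrations by parts give
$$\mathbb E\langle\partial^*\Omega,S\partial^*\Omega\rangle=\mathbb E\operatorname{tr}(\Omega^\top S\Omega)+\mathbb E\sum_{i,p,j,l}S_{ip}\,\partial_l\Omega_{ij}\,\partial_j\Omega_{pl}.\tag{3}$$
Derivatives of $S$ again cancel by symmetry. In the diagonalising coordinates, the terms with $j=l$ are non-negative. Each unordered triple contributes $-2\pi(a,b,e)$, where
$$\pi(a,b,e)=\sigma_ibe+\sigma_jea+\sigma_lab .$$
This quadratic form has zero trace and positive determinant, so its signature is $(+,-,-)$. It is positive at $(1,1,1)$, and its bilinear pairing of $(a,b,e)$ with that vector is $g_{ijl}/2$. The reverse Cauchy–Schwarz inequality yields
$$\pi(a,b,e)\le \frac{g_{ijl}^2}{4(\sigma_i+\sigma_j+\sigma_l)}.$$

Apply (3) to $\chi_R\Omega$, where $\Omega$ is the minimiser and $\chi_R\uparrow1$ are smooth cutoffs with $|\nabla\chi_R|=O(1/R)$. For this field, $g_{ijl}=O(|\Omega|/R)$, and $\partial^*(\chi_R\Omega)\to u$ in $L^2$. We obtain $\mathbb E\operatorname{tr}(\Omega^\top S\Omega)\le\mathbb E\langle u,Su\rangle$.

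Finally, $u$ is orthogonal in $L^2(\gamma_d)$ to $\nabla\langle\Lambda z,\nabla\varphi\rangle$. Thus
$$2\,\mathbb E\langle\Lambda z,Su\rangle=-2\,\mathbb E\langle u,\Lambda\nabla\varphi\rangle=-2\,\mathbb E\langle\Omega,\Lambda S\rangle\le\mathbb E\operatorname{tr}(\Omega^\top S\Omega)+\mathbb E\operatorname{tr}(\Lambda S\Lambda).\qquad\square$$

### A.2 Concavity of maximal correlation

For a square-integrable random vector $Y$, let $\mathcal M(Y)$ be the maximum of $\mathbb E\langle Y,G\rangle$ over couplings with a standard Gaussian $G$. This quantity is translation invariant, positively homogeneous and Lipschitz in $L^2$.

Suppose $Y$ takes values $v_1,\dots,v_d$, with Gram matrix $\Gamma$ and probabilities $p_i>0$. By Kantorovich duality,
$$\mathcal M(Y)=M(p,\Gamma):=\inf_y\{F(y,\Gamma)-\langle p,y\rangle\},\qquad F(y,\Gamma)=\mathbb E\max_i(y_i+\langle v_i,G\rangle).$$
For $\Gamma\succ0$, the function $F$ is smooth. Its Hessian in $y$ is the Laplacian of a complete graph with positive weights. The minimising $y$ exists, is unique up to a common shift, and depends smoothly on $(p,\Gamma)$.

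Let $L$ be this Hessian at the minimiser, and $L^+$ its pseudo-inverse. Legendre duality, the heat equation and homogeneity give, respectively,
$$\nabla_p^2M=-L^+,\qquad\nabla_\Gamma M=\tfrac12L,\qquad\operatorname{tr}(\Gamma L)=M.\tag{4}$$

**Lemma 2.** *The function $\Gamma\mapsto M(p,\Gamma)$ is concave on the positive semidefinite cone.*

*Proof.* By continuity, it suffices to bound second derivatives at $\Gamma\succ0$. Take the $v_i$ to be a basis of $\mathbb R^d$. Every line through $\Gamma$ has the form $(\Gamma_\epsilon)_{ij}=\langle v_i,(I+2\epsilon\Lambda)v_j\rangle$, with $\Lambda$ symmetric.

Let $y$ be optimal at $\epsilon=0$, and put $\varphi(z)=\max_i(y_i+\langle v_i,z\rangle)$. Let $F_{ij}$ be the facet between its $i$th and $j$th cells, with normal $\nu_{ij}=(v_i-v_j)/|v_i-v_j|$. Consider the Hilbert space
$$\mathcal H=\bigoplus_{i<j}L^2\bigl(F_{ij},\ |v_i-v_j|\,\gamma\,d\mathrm{area}\bigr).$$
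It contains $a=(\langle\nu_{ij},\Lambda z\rangle)_{i<j}$ and $d\beta=((\beta_i-\beta_j)/|v_i-v_j|)_{i<j}$, for $\beta\in\mathbb R^d$.

The smooth function
$$\epsilon\mapsto\mathbb E\max_i\bigl(y_i+\epsilon\beta_i+\langle v_i,(I+2\epsilon\Lambda)^{1/2}G\rangle\bigr)-\langle p,y+\epsilon\beta\rangle$$
touches $M(p,\Gamma_\epsilon)$ from above at zero. Its second derivative consists of a term from the moving facets and a term from the cell interiors. Hence
$$\frac{d^2}{d\epsilon^2}M(p,\Gamma_\epsilon)\Big|_{0}\le|a+d\beta|_{\mathcal H}^2-\mathbb E\langle\nabla\varphi,\Lambda^2z\rangle.\tag{5}$$

Let $\mathcal U\subset\mathcal H$ be the closure of the normal traces of fields $u$ as in Lemma 1. If $b\perp\mathcal U$, the vector measure $\sum|v_i-v_j|\,b_{ij}\nu_{ij}\,d\mathrm{area}|_{F_{ij}}$ annihilates all divergence-free test fields. By de Rham's theorem it is the gradient of a function, necessarily constant on each cell. Thus $b=d\beta$ for some $\beta$. It follows that
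$$\min_\beta|a+d\beta|^2_{\mathcal H}\le|\operatorname{proj}_{\mathcal U}a|_{\mathcal H}^2=\sup_{u\in\mathcal U}\{2\langle a,u\rangle_{\mathcal H}-|u|^2_{\mathcal H}\}.$$

The distributional Hessian of $\varphi$ is $\sum|v_i-v_j|\,\nu_{ij}\nu_{ij}^\top\,d\mathrm{area}|_{F_{ij}}$. Fix $u$, apply Lemma 1 to a mollification of $\varphi$ plus a small multiple of $|z|^2$, and pass to the limit. This bounds the supremum by $\mathbb E\langle\nabla\varphi,\Lambda^2z\rangle$. So the right side of (5) is non-positive for some $\beta$. $\square$

### A.3 Proof of Proposition 2

Fix $\Gamma\succ0$. Couple a label $\iota\sim p$ arbitrarily with $G\sim\gamma_n$, and set $J=\mathbb E[e_\iota G^\top]$. For every $d\times n$ matrix $V$, Lemma 2 and (4) imply
$$\langle J,V\rangle\le M(p,VV^\top)\le\tfrac12M(p,\Gamma)+\tfrac12\operatorname{tr}(V^\top LV).$$
Taking $V=L^+J$ gives
$$\operatorname{tr}(J^\top L^+J)\le M(p,\Gamma).\tag{6}$$

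Let $X_t$ be Brownian motion in $\mathbb R^n$, and now let $\iota$ be a function of $X_1$. For $t<1$, its conditional law $p_t$ given $X_t$ stays in the open simplex. It satisfies
$$dp_t=(1-t)^{-1/2}J_t\,dX_t,\qquad J_t=(1-t)^{-1/2}\,\mathbb E[e_\iota(X_1-X_t)^\top\mid X_t].$$
By Itô's formula, (4) and (6), the drift of $M(p_t,\Gamma)$ is at least $-M(p_t,\Gamma)/(2(1-t))$. Since $M(\cdot,\Gamma)$ is bounded, $M(p_t,\Gamma)/\sqrt{1-t}$ is a submartingale.

Pass by continuity to singular $\Gamma$, and then approximate a polynomial $h$ in $L^2$ by finite-valued maps. This yields
$$\mathcal M(h(X_1))\le(1-t)^{-1/2}\,\mathbb E\,\mathcal M(h(X_1)\mid X_t),$$
where $\mathcal M$ on the right is applied to the conditional law.

Taylor's formula gives $h(X_1)=h(X_t)+\nabla h(X_t)(X_1-X_t)+O_{L^2}(1-t)$. For a fixed matrix $D$, the singular value decomposition gives $\mathcal M(DG)\le|D|_*$, the nuclear norm. Let $t\uparrow1$. Since $f(Z)$ is standard Gaussian,
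$$\mathbb E\langle f,h\rangle\le\mathcal M(h(Z))\le\mathbb E|\nabla h|_* .$$
By Hahn–Banach, the functional $\nabla h\mapsto\mathbb E\langle f,h\rangle$ extends with norm at most 1 to all integrable matrix fields. The operator norm is dual to the nuclear norm, so the extension is represented by the required $U$. $\square$

### A.4 Proof of Theorem 1

Take $\mathcal I\subset\{1,\dots,n\}$ and weights $b_i>0$ for $i\in\mathcal I$. For non-zero $\alpha$ supported in $\mathcal I$, put $c_\alpha=\sum_i\alpha_i/b_i$. Apply (2) to a finite sum $h=\sum f_\alpha H_\alpha/c_\alpha$ over such indices. This gives
$$\sum\frac{W_\alpha}{c_\alpha}=\sum_{i\in\mathcal I}\mathbb E\langle Ue_i,\partial_ih\rangle\le\frac12\sum_{i\in\mathcal I}\Bigl(b_i+\frac{\|\partial_ih\|^2}{b_i}\Bigr)=\frac12\sum_{i\in\mathcal I}b_i+\frac12\sum\frac{W_\alpha}{c_\alpha}.$$
Consequently,
$$\sum_{\alpha\neq0,\ \operatorname{supp}\alpha\subset\mathcal I}\frac{W_\alpha}{c_\alpha}\le\sum_{i\in\mathcal I}b_i .\tag{7}$$

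Write $\rho=\rho_1$ and $r=\rho_m$. Choose $\mathcal I=\{i:\rho_i>r\}$ and $b_i=\rho_i-r$. Then
$$\sum_{i\le m}\rho_i-\mathcal A(f)\ge\sum_{\alpha\ne0}s_\alpha W_\alpha,$$
where $s_\alpha=r-\boldsymbol\rho^\alpha+1/c_\alpha$ if $\alpha$ is supported in $\mathcal I$, and $s_\alpha=r-\boldsymbol\rho^\alpha$ otherwise. Clearly $s_\alpha\ge0$ when $|\alpha|=1$.

Suppose $|\alpha|=k\ge2$, and let $\rho_j$ be the smallest correlation on the support of $\alpha$. If $\rho_j\le r$, then $s_\alpha\ge r(1-\rho)$. Otherwise,
$$s_\alpha\ge r-\rho_j\rho^{k-1}+(\rho_j-r)/k .$$
The right side is affine in $\rho_j\in[r,\rho]$, and is at least $r(1-\rho)$ at $\rho_j=r$.

For the other endpoint, use $k\rho^{k-1}-1\le(k-1)(2\rho-1)_+$. This holds because the left side is convex, is non-positive on $[0,1/2]$, and equals $k-1$ at 1. The value at $\rho_j=\rho$ is therefore at least $(k-1)(r-\tau(\rho))/k$. In all cases $s_\alpha\ge\Delta$.

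Let $\sigma_i\in[0,1]$ be the singular values of the linear part of $f$. Replacing them by 1 costs
$$\sum_i(1-\sigma_i)^2\le\sum_i(1-\sigma_i^2)=\sum_{|\alpha|\ge2}W_\alpha .$$
Thus $\operatorname{dist}^2(f)\le2\sum_{|\alpha|\ge2}W_\alpha$, which proves the first bound.

For the second, let $\mu_1\ge\dots\ge\mu_m\ge0$ be the eigenvalues of $\mathbb E[f(Z')f(Z)^\top]$. Least squares shows that the prediction loss is at least $m-\sum\mu_i^2$. Apply the first bound to the projection of $f$ onto the leading $k$ eigenvectors. It gives $\sum_{i\le k}\mu_i\le\sum_{i\le k}\rho_i$ for each $k\le m$. Summation by parts now yields
$$\sum_{i\le m}(\rho_i+\mu_i)(\rho_i-\mu_i)\ge\rho_m\sum_{i\le m}(\rho_i-\mu_i)\ge\tfrac12\rho_m\Delta\operatorname{dist}^2(f).\qquad\square$$

## Appendix B: Proof of Theorem 2

### B.1 The cost of a quadratic harmonic

Split $z=(x,w)\in\mathbb R^k\times\mathbb R^{n-k}$, where $0<k<n$. Decompose $f\in\mathcal G_{n,n}$ orthogonally as
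$$f=Ax+q(x)+Bw+\eta .$$
Here $q$ collects the Hermite terms of degree two that involve only $x$, and $\eta$ collects all other non-linear terms. Define
$$\delta=k-|A|^2-\tfrac12\|q\|^2,$$
which is non-negative by (7).

**Lemma 3.** *There is an absolute constant $C$ such that $\tfrac12\|q\|^2\le\|\eta\|^2+C\delta$.*

*Proof.* All constants implied by $\lesssim$ are absolute. We write $X\approx X'$ when $\|X-X'\|\lesssim\sqrt\delta$. Set
$$T=\tfrac12\nabla_xq,\qquad \Sigma=\mathbb E\,TT^\top=\tfrac12\operatorname{Cov}q,\qquad N=\operatorname{Cov}\eta,\qquad D=I_k-A^\top A .$$
Since $\operatorname{Cov}f=I$,
$$K:=I-BB^\top=AA^\top+2\Sigma+N\preceq I .$$
We must show that $\operatorname{tr}\Sigma\le\operatorname{tr}N+C\delta$.

*Step 1 (Harmonics are thinly spread).* Split the field of Proposition 2 as $U=[U_1,U_2]$, according to $(x,w)$. Testing (2) with linear maps and with $q$ gives
$$\mathbb EU_1=A,\qquad\mathbb EU_2=B,\qquad\mathbb E\langle U_1,T\rangle=\|T\|^2 .$$
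Let $V=U_1-A$. Its operator norm is at most 2, and $\mathbb EV^\top V\preceq I$. Moreover,
$$\|V-T\|^2+\mathbb E\operatorname{tr}(I-U_1^\top U_1)=\delta .$$
Since $0\preceq I-U_1^\top U_1\preceq I$, it follows that $V\approx T$ and $A^\top V+V^\top A+V^\top V\approx D$.

The field $T$ is linear, so $V(-z)\approx-V(z)$. Comparing the last relation at $z$ and $-z$ gives
$$A^\top T+T^\top A\approx0,\qquad V^\top V\approx D.\tag{8}$$
For an independent copy $z'$ of $z$, we also have $V((z+z')/\sqrt2)\approx(V(z)+V(z'))/\sqrt2$. Substitution in (8) shows that $V(z)^\top V(z')+V(z')^\top V(z)\approx0$.

Replace $V(z')$ by $T(x')$, using boundedness of $V(z)$. Then replace $V(z)$ by $T(x)$, using independence and $\Sigma\preceq I$. The result is
$$T(x)^\top T(x')+T(x')^\top T(x)\approx0.\tag{9}$$

Every tensor $S_{ijp}$ that is symmetric in $j,p$ satisfies
$$\sum(S_{ijp}+S_{jip})^2\ge\sum S_{ijp}^2 .$$
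This follows by expanding $\sum(S_{ijp}+S_{jip}+S_{pij})^2\ge0$. Write $T(x)e_j=\sum_pt_{jp}x_p$, so that $t_{jp}=t_{pj}$ and $\Sigma=\sum t_{jp}t_{jp}^\top$. Apply the tensor inequality to $\langle Ae_i,t_{jp}\rangle$ in (8), and to $\langle t_{il},t_{jp}\rangle$ for each $l$ in (9). We obtain
$$\operatorname{tr}(AA^\top\Sigma)+|\Sigma|^2\lesssim\delta.\tag{10}$$

*Step 2 (Counting dimensions).* Since $B$ has $n-k$ columns, there is an orthogonal projector $P$ of rank $k$ with $PB=0$. Put
$$Q=I-P,\qquad p=\operatorname{tr}(P\Sigma),\qquad s=|QA|^2+\operatorname{tr}(QN).$$
We have $KP=P$, so $\operatorname{tr}(PK)=k$. Rearranging this identity gives
$$\operatorname{tr}N-\operatorname{tr}\Sigma=\delta+s-2p.\tag{11}$$
It remains to prove $2p\le s+C\delta$.

Writing $N=N^{1/2}(P+Q)N^{1/2}$ shows that $|N|\le|PNP|+|QNQ|$. Since $N\preceq I$, the last term is at most $\sqrt s$. Also, $0\preceq PNP\preceq P-PAA^\top P$. On the range of $P$, the upper bound has the same eigenvalues as $I_k-A^\top PA=D+A^\top QA$. Hence $|N|\le|D|+2\sqrt s$. Using $P\preceq K$ and (10), we get
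$$p\le\operatorname{tr}(K\Sigma)\lesssim\delta+\sqrt\delta\,(|D|+\sqrt s).\tag{12}$$

*Step 3 (Bounding $D$).* Let $\Pi$ be the spectral projector of $\mathbb ET^\top T$ for eigenvalues at most 4, and let $\ell=\operatorname{rank}(I-\Pi)$. Then
$$2\sqrt\ell\le\|T(I-\Pi)\|\le\|V(I-\Pi)\|+\sqrt\delta\le\sqrt\ell+\sqrt\delta,$$
so $\ell\le\delta$.

Put $Y=QT\Pi$. We have $\mathbb EYY^\top\preceq Q\Sigma Q$ and $\mathbb EY^\top Y\preceq\mathbb E(T\Pi)^\top T\Pi$. By the definition of $\Pi$ and (8),
$$\mathbb E(T\Pi)^\top T\Pi\approx\mathbb E(T\Pi)^\top V\Pi\approx\Pi\,\mathbb E[V^\top V]\,\Pi\approx\Pi D\Pi .$$
The matrix $Y$ is centred Gaussian. Wick's formula and Cauchy–Schwarz therefore give
$$\|YY^\top\|^2\le|\mathbb EY^\top Y|^2+2|\mathbb EYY^\top|^2\lesssim|D|^2+\delta.\tag{13}$$

Next, $\mathbb EU_1^\top Y=\mathbb EV^\top T\Pi-\mathbb EV^\top PT\Pi$. The first term is $\approx D\Pi\approx D$, and the second has norm at most $2\sqrt p$. Thus
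$$|D|^2\lesssim\|U_1^\top Y\|^2+\delta+p.\tag{14}$$

Since $UU^\top\preceq I$, pointwise
$$|U_1^\top Y|^2\le|Y|^2-|U_2^\top Y|^2\le\operatorname{tr}(Y^\top KY)-2\langle U_2-B,YY^\top B\rangle .\tag{15}$$
The first term on the right has expectation at most
$$|QKQ|\,|\Sigma|\le(\sqrt s+2|\Sigma|)\,|\Sigma|\lesssim s+\delta .$$

For the second term, put $J(x)=(YY^\top-\mathbb EYY^\top)B$. Then $\mathbb E\langle U_2-B,YY^\top B\rangle=\mathbb E\langle U_2,J\rangle$. Test (2) with $h=J(x)w$. This polynomial has Hermite degree two in $x$ and one in $w$, and satisfies $Qh=h$. Its derivative $\nabla_xh$ is odd in $w$, hence orthogonal to $A+T$. Consequently,
$$|\mathbb E\langle U_2,J\rangle|=|\mathbb E\langle Q\eta,h\rangle-\mathbb E\langle V-T,\nabla_xh\rangle|\le(\sqrt s+\sqrt{2\delta})\,\|J\|.$$
As $\|J\|\le\|YY^\top\|$, relations (13)–(15) imply
$$|D|^2\lesssim\delta+s+p+\sqrt{s+\delta}\,|D| .$$
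Hence $|D|^2\lesssim\delta+s+p$.

Substituting in (12) gives $p\lesssim\delta+\sqrt{\delta(s+p)}$. By Young's inequality, $p\le(s+p)/3+C\delta/3$ for an absolute $C$. Thus $2p\le s+C\delta$, and (11) completes the proof. $\square$

### B.2 Global optimality

Non-optimality below $r_{\rm loc}$ is proved in Appendix C.2. Theorem 1 covers $\rho_1\le1/2$, so fix $\rho>1/2$. Take $c=1/(4C+20)$, $r=\bar r(\rho)$ and $\varepsilon=\tau(\rho)-r$. Then
$$0<\varepsilon\le(1-\rho)\min\{r,c\},\qquad\rho-r=2\rho(1-\rho)+\varepsilon .$$

For fixed $f$, the function
$$\Phi(\boldsymbol\rho)=\sum_\alpha\boldsymbol\rho^\alpha W_\alpha-\sum_i\rho_i$$
is convex in each coordinate separately. To show $\Phi\le0$ on $[r,\rho]^n$, it suffices to check the vertices. Those with all coordinates equal are immediate.

At any other vertex, let $x$ comprise the $k$ variables with correlation $\rho$. Let $\omega_j$ be the Hermite weight of $f$ in degree $j$ involving only $x$. Let $e$ be the weight of all non-linear terms involving $w$. Inequality (7) and Lemma 3 give
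$$\sum_{j\ge3}\frac{\omega_j}{j}\le\delta,\qquad\frac{\omega_2}{2}\le e+\sum_{j\ge3}\omega_j+C\delta .$$
The terms counted by $e$ have correlation at most $\rho r\le r-\varepsilon$. Since $2(\rho^2-r)-(\rho-r)=\varepsilon$, we obtain
$$\begin{aligned}\Phi&\le\sum_{j\ge1}(\rho^j-r)\omega_j-\varepsilon e-k(\rho-r)\\&=-(\rho-r)\delta+\varepsilon\Bigl(\frac{\omega_2}2-e\Bigr)+\sum_{j\ge3}(\rho^j-r)\omega_j\\&\le-(\rho-r-C\varepsilon)\delta+\sum_{j\ge3}b_j\frac{\omega_j}{j},\end{aligned}$$
where $b_j=j(\rho^j-r+\varepsilon)$.

For $j\ge3$,
$$b_{j+1}-b_j\le\rho(4\rho-3)_+-(r-\varepsilon)\le0 .$$
The last inequality is clear for $\rho\le3/4$. For $\rho>3/4$, it reduces to $\varepsilon\le\rho(1-\rho)$. Thus $b_j\le b_3=3\rho(1-\rho)^2+6\varepsilon$, and
$$\Phi\le\{(C+5)\varepsilon-\rho(1-\rho)(3\rho-1)\}\,\delta\le0,$$
because $\rho(3\rho-1)\ge1/4$. This proves optimality.

If $\rho_n>\bar r(\rho_1)$, choose $\rho>\rho_1$ with $\bar r(\rho)<\rho_n$. The given spectrum lies in the interior of the box. For an optimal $f$, the function $\Phi$ attains its maximum, zero, at that point. Applying convexity one coordinate at a time shows that $\Phi$ vanishes throughout the box. Its power-series coefficients therefore vanish, so $W_\alpha=0$ for $|\alpha|\ge2$. Hence $f$ is linear, and thus orthogonal. $\square$

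## Appendix C: Local stability and counterexamples

### C.1 Proof of Proposition 1

Write $\rho=\rho_1$ and $r=\rho_n$. The case $n=1$ is immediate. For $n\ge2$, the field $v=(z_1z_n,0,\dots,0,1-z_1^2)$ satisfies $\operatorname{div}(\gamma v)=0$ and
$$\mathcal Q(v)=2(\rho^2-r)-\rho(1-r).\tag{16}$$
This is positive exactly when $r<r_{\rm loc}(\rho)$.

Conversely, suppose $r\ge r_{\rm loc}(\rho)$. By separate convexity, assume that every correlation equals $\rho$ (slow) or $r$ (fast). The divergence constraint states that
$$\sum_{i:\beta_i>0}\sqrt{\beta_i}\,v_{i,\beta-e_i}=0\qquad\text{for each }\beta\ne0 .$$
Group the terms of $\mathcal Q$ by $\beta$. The groups with $|\beta|\le2$ contribute zero.

If $|\beta|=j+1\ge3$, a positive coefficient can occur only when $\beta$ has total degree one in the fast variables. The fast entry then has coefficient $\rho^j-r$. By Cauchy–Schwarz, its square is at most $j$ times the sum of squares of the slow entries. These have coefficient at most $-\rho(1-r)$.

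It therefore suffices that $j(\rho^j-r)\le\rho(1-r)$ for all $j\ge2$. This holds at $j=2$ by (16). The increments of the left side are at most $\rho^2(3\rho-2)_+-r$. They are non-positive, because $\rho(2-\rho)\le1$ implies $\rho^2(3\rho-2)_+\le r_{\rm loc}(\rho)$. $\square$

### C.2 Proof of Theorem 3

We deform $(x,w)=(z_1,z_n)$ and leave the other coordinates unchanged. For every smooth $\psi$, the field
$$v_\psi=(w\psi-\partial_w\psi,\ \partial_x\psi-x\psi)$$
satisfies $\operatorname{div}(\gamma v_\psi)=0$. The choices $\psi=x$ and $\psi=xw$ give
$$X_1=xw\,\partial_x-(x^2-1)\,\partial_w,\qquad X_2=x(w^2-1)\,\partial_x-(x^2-1)w\,\partial_w .$$
Both operators are skew-symmetric on polynomials in $L^2(\gamma_2)$.

Fix $\theta\in\mathbb R$ and a smooth, compactly supported $\chi$ equal to 1 on the unit disc. For small $\kappa>0$, put $R=\log(1/\kappa)$. Let $f_\kappa$ be the time-one flow of $v_\psi$ for
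$$\psi=(\kappa x+\theta\kappa^2xw)\,\chi(x/R,w/R).$$
This is a smooth diffeomorphism that preserves $\gamma_2$ exactly.

Each fixed derivative of the field is bounded by $\kappa$ times a polynomial in $R$. Gaussian moments outside the disc of radius $R$ decay faster than every power of $\kappa$. Taylor's formula for the flow therefore gives, in $H^1(\gamma_2)$,
$$f_\kappa=z+\kappa X_1z+\kappa^2\bigl(\tfrac12X_1^2+\theta X_2\bigr)z+\kappa^3\bigl(\tfrac16X_1^3+\tfrac\theta2(X_1X_2+X_2X_1)\bigr)z+o(\kappa^3).$$
Direct calculation shows that
$$X_1^2x=x(w^2-1)-(x^3-3x)-x,\qquad X_1^2w=-2(x^2-1)w-2w .$$
By skew-symmetry, the inner product of the first- and third-order terms of coordinate $i$ equals
$$-\tfrac16\|X_1^2z_i\|^2-\tfrac\theta2\,\mathbb E[(X_1^2z_i)(X_2z_i)].$$
This is $-3/2-\theta$ for $x$, and $-2-2\theta$ for $w$. Up to a total of $o(\kappa^4)$, the Hermite weights contributing to (1) are as follows.

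| Output | Degree in $(x,w)$ | Weight | Coefficient in (1) |
|---|---|---|---|
| slow | $(1,1)$ | $\kappa^2-(3+2\theta)\kappa^4$ | $\rho r-\rho$ |
| slow | $(1,2)$ | $2(\tfrac12+\theta)^2\kappa^4$ | $\rho r^2-\rho$ |
| slow | $(3,0)$ | $\tfrac32\kappa^4$ | $\rho^3-\rho$ |
| fast | $(2,0)$ | $2\kappa^2-4(1+\theta)\kappa^4$ | $\rho^2-r$ |
| fast | $(2,1)$ | $2(1+\theta)^2\kappa^4$ | $\rho^2r-r$ |

The coefficient of $\kappa^2$ is (16). This proves the non-optimality assertion of Theorem 2.

Now let $\rho>1/2$ and $r=r_{\rm loc}(\rho)$. The quadratic term vanishes, and $1-r=2(1-\rho^2)/(2-\rho)$. Summing the table gives
$$\mathcal Q(f_\kappa-\mathrm{id})=\rho(1-r)\Bigl\{\frac{3\rho-2}{4}-a\bigl(\tfrac12+\theta\bigr)^2-b(1+\theta)^2\Bigr\}\kappa^4+o(\kappa^4),$$
where
$$a=2(1+r)=\frac{4(1-\rho+\rho^2)}{2-\rho},\qquad b=2\rho-1 .$$
The maximum of the braces over $\theta$ is
$$\frac14\Bigl(3\rho-2-\frac{ab}{a+b}\Bigr)=\frac{\rho\,(11\rho-2\rho^2-8)}{4(2-\rho)(a+b)} .$$
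This is positive for $(11-\sqrt{57})/4<\rho<1$.

Fix the maximising $\theta$ and a small $\kappa$ with $\mathcal Q(f_\kappa-\mathrm{id})>0$. By continuity, the same map beats every orthogonal map for all $r$ in a neighbourhood of $r_{\rm loc}(\rho)$. Smaller values of $r$ are covered by the quadratic term. $\square$

### C.3 Proof of Corollary 1

Part (a) follows from Theorem 1 and $\tau(\rho)<\rho^3$. For (b), observe that
$$\bar r(e^{-s})=1-(3+c)s+O(s^2),$$
so Theorem 2 applies with $R_-=3+c$.

For (c), put $\lambda=\lambda_n/\lambda_1$ and $v=f_\kappa-\mathrm{id}$, with slow and fast coordinates $v_1$ and $v_2$. As $t\downarrow0$, dominated convergence gives
$$\frac{\mathcal Q(v)}{\lambda_1t}\longrightarrow\mathcal E_\lambda(v):=\sum_{j,l}\bigl\{(1-j-\lambda l)\,v_{1,(j,l)}^2+(\lambda-j-\lambda l)\,v_{2,(j,l)}^2\bigr\}.$$
This quadratic form is continuous on $H^1(\gamma_2)$, so the table applies to it. Its $\kappa^2$ coefficient is $\lambda-4$, which settles $\lambda>4$. At $\lambda=4$,
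$$\mathcal E_4(v)=\bigl\{1-16(\tfrac12+\theta)^2-4(1+\theta)^2\bigr\}\kappa^4+o(\kappa^4).$$
With $\theta=-3/5$, this equals $\kappa^4/5+o(\kappa^4)$. Fix $\kappa$ making it positive. By continuity, there is $R_+\in[R_-,4)$ such that $\mathcal E_\lambda(v)>0$ for all $\lambda\in(R_+,4]$. For each such $\lambda$, the map $f_\kappa$ beats every orthogonal map at all sufficiently small lags. $\square$
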